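# The Exact Fixed-Rate Compression Limit over a Wasserstein-2 Ball with Any Finite-Variance Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least asymptotic rate at which one fixed-rate code keeps the mean square error below $D$ for all sources in a Wasserstein-2 ball of radius $r$. The center may be any distribution on $\mathbb R^d$ with a finite second moment. For $D>r^2$, the limit is a single-letter convex program: Shannon's minimization for the nominal source, with a penalty on the conditional bias of the test channel. For $D<r^2$, no finite rate suffices. The limit is the same for i.i.d. sources and for perturbations with arbitrary memory. Malik, Kargin, Kostina and Hassibi computed the largest rate-distortion function in such a ball when the center is Gaussian. We show that our program computes this quantity for every center whenever $D>r^2$ and $D\ge r(r+\sigma_\circ)$, where $\sigma_\circ^2$ is the total nominal variance. For nonsingular Gaussian centers, we give water-filling solutions and the exact distortion below which their formula ceases to be achievable over the ball.

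*Keywords:* compound source, distributionally robust compression, Wasserstein distance, rate-distortion function, unbiased reconstruction.

## I. Introduction

### A. Literature context

A compressor is designed for a model of the data and then used on data that only resemble the model. If the codeword length is fixed in advance, one codebook must serve every source that might occur. Sakrison [2] showed that the rate needed for a class of sources is the supremum of their rate-distortion functions (RDFs), provided that the class satisfies a compactness condition. Without that condition the supremum is only known to be a lower bound; see [3] for a recent account. Relative entropy balls are studied in [4], [5]. The coding theorems of [5] use variable-length codes and common randomness.

Malik, Kargin, Kostina and Hassibi [1] considered the ball
$$\mathcal B=\{P:\ W_2(P,P_\circ)\le r\},$$
where $W_2^2(P,P_\circ)$ is the least value of $\mathbb E\|X-X_\circ\|^2$ over couplings of $X\sim P$ and $X_\circ\sim P_\circ$. Let $R_P$ denote the RDF of $P$ under square error, and set
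$$\bar R(D)=\sup_{P\in\mathcal B}R_P(D).\tag{1}$$
Their main theorem says that, for a Gaussian center, the supremum can be restricted to Gaussian laws. It thus becomes an optimization over a Bures-Wasserstein ball of covariance matrices. For $d=1$ its value is $\frac12\log^+\frac{(\sigma_\circ+r)^2}{D}$.

This leaves two questions. The first concerns non-Gaussian centers, for which the covariance bounds of [1] need not be tight. The second is operational. As noted in [1], the ball need not satisfy Sakrison's condition, and that paper therefore keeps only the laws with a finite moment of order $2+\epsilon$. A *common* bound on these moments does restore compactness. Finiteness of each moment alone does not, and we show that the coding limit can then be strictly larger than (1).

Several ideas used below have precedents. Vanishing mass sent to infinity is a familiar worst case in Wasserstein robust optimization [6]. For an empirical center and a given number of centroids, Malik, Kargin and Hassibi [7] showed that the dual of robust quantization replaces hard assignments by soft ones. Unbiased random assignment to a codebook is the dual quantization of Pagès and Wilbertz [8]. The Gaussian RDF with error uncorrelated with the source was found by Derpich, Østergaard and Goodwin [9], and their expression reappears in our low-distortion regime. We simulate a test channel by rejection sampling, in the spirit of [10].

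### B. Contributions

We strengthen the source coding theorem of [1] in three ways.

1. We find the operational limit for every center with a finite second moment and every $D\ne r^2$, with no further moment restriction on the ball (Theorem II.1). The converse uses only finitely supported i.i.d. sources, while the codes withstand perturbations with arbitrary memory.
2. We show that, for $D>r^2$, the limit equals either (1) or the unbiased RDF of the center at distortion $D-r^2$. The first case holds whenever $D\ge r(r+\sigma_\circ)$. In that range we obtain a convex formula for (1) with any center (Theorem II.3).
3. For nonsingular Gaussian centers, we solve both problems explicitly and locate the point at which they separate (Theorem II.4).

We also evaluate the limit for some symmetric non-Gaussian centers in terms of their ordinary RDF, and give a multi-letter extension to totally ergodic nominal processes. The channel coding theorem of [1] is not addressed here.

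*Notation.* Logarithms are natural, $a^+=\max\{a,0\}$, and $\log^+a=(\log a)^+$. The Euclidean norm is $\|\cdot\|$, and $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$. Throughout, $X_\circ\sim P_\circ$ has finite covariance $\Sigma_\circ$, $\sigma_\circ^2=\operatorname{tr}\Sigma_\circ$, and $r>0$. For $u\in L^2(P_\circ;\mathbb R^d)$, we write $\|u\|_2=\|u(X_\circ)\|_2$ and denote the law of $X_\circ+u(X_\circ)$ by $P_u$.

## II. Main results

### A. Arbitrary center

Nearest-neighbor encoding is optimal for all sources at once, so a code of blocklength $n$ is specified by a finite nonempty codebook $\mathcal C\subset\mathbb R^{nd}$. Its distortion on $X^n\sim\mu$ is
$$\mathsf d(\mathcal C,\mu)=\frac1n\,\mathbb E\min_{c\in\mathcal C}\|X^n-c\|^2 .$$
As in [1], the distortion constraint must hold for the whole class $\mathcal F_n$ at the given blocklength:
$$R_n(D)=\inf\Big\{\tfrac1n\log|\mathcal C|:\ \sup_{\mu\in\mathcal F_n}\mathsf d(\mathcal C,\mu)\le D\Big\},\qquad\inf\emptyset=\infty .$$
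We allow any classes satisfying
$$\{P^{\otimes n}: P\in\mathcal B\text{ finitely supported}\}\subseteq\mathcal F_n\subseteq\{\mu: W_2(\mu,P_\circ^{\otimes n})\le\sqrt n\,r\}.\tag{2}$$
One example is the class of all i.i.d. sources from $\mathcal B$. Another is its subclass with finite $(2+\epsilon)$-th moments. In the largest class, an adversary sees the codebook and the entire nominal block before perturbing it.

A *test channel* is a kernel $K$ from $X_\circ$ to a square-integrable $Y\in\mathbb R^d$. Write $I(K)=I(X_\circ;Y)$, and let $b_K(x)=x-\mathbb E[Y\mid X_\circ=x]$ be the conditional bias. Define
$$\begin{aligned}J_r(K)&=\|X_\circ-Y\|_2^2+2r\|b_K\|_2+r^2\\&=\|Y-\mathbb E[Y|X_\circ]\|_2^2+(r+\|b_K\|_2)^2\end{aligned}\tag{3}$$
and
$$R^\star(D)=R^\star_{P_\circ}(D,r)=\inf\{I(K):\ J_r(K)\le D\}.\tag{4}$$
Both $I$ and $J_r$ are convex in $K$, and only the nominal source appears in (4).

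**Theorem II.1 (Coding theorem for the $W_2$ ball).** *Let $P_\circ$ have a finite second moment, and let $\mathcal F_n$ satisfy (2). If $D<r^2$, then $R_n(D)=\infty$ for every $n$. If $D>r^2$, then $R_n(D)\ge R^\star(D)$ for every $n$, and*
$$\lim_{n\to\infty}R_n(D)=R^\star(D)<\infty .$$

The proof is in Section III. For achievability we build a codebook that reproduces both the error and the conditional mean of a test channel. The converse rests on the following identity, also proved there.

**Lemma II.2 (Strong duality).** *For $D>r^2$,*
$$R^\star(D)=\max_{\|u\|_2\le r}R_{P_u}\big(D-r^2+\|u\|_2^2\big).\tag{5}$$

The right side describes the adversary's strategy. It spends $\|u\|_2^2$ of its budget on reshaping the source. It spends the rest on rare, distant outliers, which add their full transport cost to the distortion of any finite codebook.

To say when outliers matter, define the unbiased RDF
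$$R^{\rm ub}(\Delta)=\inf\{I(K):\ b_K=0,\ \|X_\circ-Y\|_2^2\le\Delta\}.$$

**Theorem II.3 (Two regimes).** *For every $P_\circ$ with a finite second moment and every $D>r^2$,*
$$\bar R(D)\le R^\star(D)\le R^{\rm ub}(D-r^2),\tag{6}$$
*and at least one of the inequalities is an equality. If also $D\ge r(r+\sigma_\circ)$, then $\bar R(D)=R^\star(D)$, and the supremum in (1) is attained by some $P_u$.*

The proof is in Appendix A.

### B. Gaussian center

Let $\Sigma_\circ$ have eigenvalues $\sigma_1^2,\dots,\sigma_d^2$, with all $\sigma_i>0$. For $\theta,\kappa>0$, put
$$\tau_i(\theta,\kappa)=\min\Big\{\frac{\sigma_i}{(1-\kappa)^+},\ \frac{\sigma_i+\sqrt{\sigma_i^2+4\kappa\theta}}2\Big\},\tag{7}$$
where $\sigma_i/0=\infty$. Let $\theta_c$ be the unique positive root of
$$\sum_i\big(\sqrt{\sigma_i^2+4\theta}-\sigma_i\big)^2=4r^2,$$
and set $D_c=d\,\theta_c$.

**Theorem II.4 (Robust reverse water-filling).** *Let $P_\circ=\mathcal N(0,\Sigma_\circ)$ with $\Sigma_\circ\succ0$. Then $D_c>r^2$, and the following hold.*

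*(a) For $0<D\le(\sigma_\circ+r)^2$, the equations*
$$\sum_i(\tau_i-\sigma_i)^2=r^2,\qquad\sum_i\min\{\theta,\tau_i^2\}=D\tag{8}$$
*have a solution $(\theta,\kappa)$. Any solution gives $\bar R(D)=\frac12\sum_i\log^+(\tau_i^2/\theta)$. For larger $D$, $\bar R(D)=0$.*

*(b) If $D\ge D_c$, then $R^\star(D)=\bar R(D)$.*

*(c) If $r^2<D<D_c$, then*
$$R^\star(D)=\frac12\sum_i\log\Big(1+\frac{\sigma_i}{s_i}\Big)>\bar R(D),$$
*where $s_i=\frac12\big(\sqrt{\sigma_i^2+4\theta}-\sigma_i\big)$ and $\theta$ is determined by $\sum_i\sigma_is_i=D-r^2$.*

The proof is in Appendix B. If $\Sigma_\circ$ is a multiple of the identity, then $D_c=r(r+\sigma_\circ)$. The threshold in Theorem II.3 is therefore sharp in every dimension. For $d=1$,
$$\lim_{n\to\infty}R_n(D)=\begin{cases}\infty,&D<r^2,\\[2pt]\dfrac12\log\Big(1+\dfrac{\sigma_\circ^2}{D-r^2}\Big),&r^2<D<r(r+\sigma_\circ),\\[8pt]\dfrac12\log^+\dfrac{(\sigma_\circ+r)^2}{D},&D\ge r(r+\sigma_\circ).\end{cases}$$
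The last branch is the formula of [1]. For $\sigma_\circ=r=1$ and $D=1.1$, that formula gives about $0.93$ bits per symbol, whereas about $1.73$ bits are needed.

### C. Other centers

**Corollary II.5 (Bounds and symmetric centers).** *Let $r^2<D<(\sigma_\circ+r)^2$.*

*(a) $R_{P_\circ}(D-r^2)\le R^\star(D)\le R_{P_\circ}(D-r^2)+\frac d2\log2$.*

*(b) Set $s=\min\{r,(D-r^2)/\sigma_\circ\}$ and $\delta=(D-r^2+s^2)/(\sigma_\circ+s)^2$. Then*
$$R^\star(D)\ge R_{P_\circ}(\delta\sigma_\circ^2).$$
*Equality holds if $P_\circ$ is uniform on a sphere in $\mathbb R^d$, on the vertices of a cube in $\mathbb R^d$, or on the vertices of a regular polygon in $\mathbb R^2$.*

**Corollary II.6 (Nominal process with memory).** *Let the nominal process be stationary with finite second moments, and ergodic under every power of the shift. Let $P_\circ^{(n)}$ be its $n$-block law and $\mathcal F_n=\{\mu:W_2(\mu,P_\circ^{(n)})\le\sqrt n\,r\}$. For $D>r^2$,*
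$$\lim_{n\to\infty}R_n(D)=\inf_{k\ge1}\frac1kR^\star_{P_\circ^{(k)}}(kD,\sqrt k\,r).$$

Both corollaries are proved in Appendix C.

## III. Proof of Theorem II.1

### A. Useful results

**Lemma III.1 (Regularity).** *On $(r^2,\infty)$, the function $R^\star$ is finite, convex and continuous, and the infimum in (4) is attained. This also holds for $r=0$, where $R^\star=R_{P_\circ}$.*

*Proof.* The channel $Y=X_\circ+Z$, with independent $Z\sim\mathcal N(0,\frac{D-r^2}{d}I_d)$, is feasible and has finite mutual information. Convexity follows by mixing channels, and it implies continuity on the open interval.

Along a minimizing sequence, $\|Y\|_2$ is bounded. Hence a subsequence of the laws of $(X_\circ,Y)$ converges weakly, and the limit has first marginal $P_\circ$. Mutual information and mean square error are weakly lower semicontinuous. Also,
$$\|b_K\|_2=\sup_u\mathbb E\langle u(X_\circ),X_\circ-Y\rangle,$$
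where $u$ ranges over bounded continuous functions with $\|u\|_2\le1$. Each expectation converges along the subsequence, because the integrand is continuous with linear growth and the second moments are bounded. So the bias norm is lower semicontinuous along the subsequence, and the limit is feasible and optimal. ∎

**Lemma III.2 (Perturbing the source).** *Let $X-X_\circ-Y$ be a Markov chain, with $Y$ produced by $K$ and $\|X-X_\circ\|_2=s\le r$. Then $I(X;Y)\le I(K)$ and*
$$\|X-Y\|_2^2\le J_r(K)-r^2+s^2 .$$

*Proof.* The first claim is data processing. By the Markov property,
$$\|X-Y\|_2^2=\|X_\circ-Y\|_2^2+2\,\mathbb E\langle X-X_\circ,b_K(X_\circ)\rangle+s^2 .$$
The middle term is at most $2r\|b_K\|_2$. ∎

We use the following form of the minimax theorem [11]. Let $\mathcal K$ be a convex set, and let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space. If a real function $L(K,u)$ is convex in $K$, and concave and upper semicontinuous in $u$, then $\inf_K\max_uL=\max_u\inf_KL$.

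*Proof of Lemma II.2.* Lemma III.2 with $X=X_\circ+u(X_\circ)$ shows that every term on the right of (5) is at most $R^\star(D)$. This settles the case $R^\star(D)=0$, so suppose $R^\star(D)>0$. Define
$$\begin{aligned}L(K,u)&=\|X_\circ+u(X_\circ)-Y\|_2^2-\|u\|_2^2\\&=\|X_\circ-Y\|_2^2+2\,\mathbb E\langle u(X_\circ),b_K(X_\circ)\rangle .\end{aligned}$$
This function is affine in each argument and weakly continuous in $u$. The ball $\mathcal U=\{\|u\|_2\le r\}$ is weakly compact, and $\max_{u\in\mathcal U}L(K,u)=J_r(K)-r^2$.

The set $\mathcal K=\{K:I(K)<R^\star(D)\}$ is nonempty and convex, and each of its members has $J_r(K)>D$. By the minimax theorem, some $u\in\mathcal U$ satisfies $L(K,u)\ge D-r^2$ for all $K\in\mathcal K$. Mixing with a constant channel, with weight tending to zero, extends this to
$$L(K,u)\ge D-r^2\quad\text{whenever }I(K)\le R^\star(D).\tag{9}$$

Put $D_u=D-r^2+\|u\|_2^2>0$. Take any test channel for $P_u$ with distortion less than $D_u$, and precede it by the map $x\mapsto x+u(x)$. The resulting channel $K$ has the same mutual information, and $L(K,u)<D-r^2$. By (9), that information exceeds $R^\star(D)$. Thus $R_{P_u}\ge R^\star(D)$ on $(0,D_u)$, and by continuity also at $D_u$. This $u$ attains the maximum in (5). ∎

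### B. Proof of Theorem II.1: upper bound

By Lemma III.2, it suffices to find a channel with small $J$ whose outputs lie in a small codebook. Simulating a test channel once controls its mean square error, but not its bias once the codebook is fixed. We therefore average several independent simulations.

**Lemma III.3 (One-shot robust code).** *Let $U\in\mathbb R^m$ be square integrable. Let $K(dy|x)=e^{\imath(x,y)}Q(dy)$ be a test channel for $U$ with output $Y$, where $Q$ is a probability measure. Fix integers $M,N\ge1$ and reals $a$, $T>0$, $\rho>0$. Set*
$$\zeta=\mathbb P[\imath(U,Y)>a]+e^a/M,\qquad\eta^2=T\zeta+\mathbb E(\|Y\|^2-T)^+ .$$
*There is a codebook $\mathcal C$ with at most $MN+1$ words such that every $X$ with $W_2(P_X,P_U)\le\rho$ satisfies*
$$\mathbb E\min_{c\in\mathcal C}\|X-c\|^2\le(1+N^{-1/2})\big(\sqrt{J_\rho(K)}+\eta\big)^2,$$
*where $J_\rho$ is computed with input $U$.*

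*Proof. Step 1: one simulation.* Draw $Y_1,\dots,Y_M\sim Q$ and $V_0,\dots,V_M$ uniform on $(0,1)$, all independently. Let $p(x)=K(\{y:\imath(x,y)\le a\}\mid x)$. Call the index $j\ge1$ accepted for $x$ if
$$V_j<e^{\imath(x,Y_j)-a}\le1 .$$
If some index is accepted and $V_0<p(x)$, let $f(x)$ be the first accepted $Y_j$. Otherwise let $f(x)=0$.

Each index is accepted with probability $e^{-a}p(x)$, and an accepted word has law $K(\cdot|x)$ conditioned on $\{\imath\le a\}$. With $q(x)=1-(1-e^{-a}p(x))^M$, the law of $f(x)$ is therefore
$$\tilde K(dy|x)=q(x)\mathbf 1\{\imath(x,y)\le a\}K(dy|x)+\big(1-q(x)p(x)\big)\delta_0(dy).$$
Using an auxiliary coin, we can realize the output of $\tilde K$ as $\tilde Y=Y\mathbf 1_{F^c}$ for an event $F$ with
$$\mathbb P[F]=\mathbb E[1-p(U)]+\mathbb E[p(U)(1-q(U))]\le\zeta .$$
Here we used $p(1-q)\le p\exp(-Me^{-a}p)\le e^a/M$. It follows that $\|Y-\tilde Y\|_2^2=\mathbb E[\|Y\|^2\mathbf 1_F]\le\eta^2$.

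By (3), $\sqrt{J_\rho(K)}$ is the Euclidean length of the pair $(\|Y-\mathbb E[Y|U]\|_2,\ \rho+\|b_K\|_2)$. Adding $W$ to $Y$ changes the two entries by at most $\|W-\mathbb E[W|U]\|_2$ and $\|\mathbb E[W|U]\|_2$, whose squares sum to $\|W\|_2^2$. Hence
$$\sqrt{J_\rho(\tilde K)}\le\sqrt{J_\rho(K)}+\eta.\tag{10}$$

*Step 2: averaging.* Let $\omega=(f_1,\dots,f_N)$ consist of independent copies of the random map $f$, and define
$$K_\omega(\cdot|x)=\frac1N\sum_{j=1}^N\delta_{f_j(x)} .$$
For fixed $\omega$, the outputs lie in a set $\mathcal C_\omega$ of at most $MN+1$ points. Put $\Delta=\|U-\tilde Y\|_2^2$. The mean square error of $K_\omega$, averaged over $\omega$, equals $\Delta$. For fixed $x$, the points $f_j(x)$ are i.i.d. with law $\tilde K(\cdot|x)$, so
$$\mathbb E_\omega\|b_{K_\omega}\|_2^2=\|b_{\tilde K}\|_2^2+\frac1N\|\tilde Y-\mathbb E[\tilde Y|U]\|_2^2\le\|b_{\tilde K}\|_2^2+\frac\Delta N .$$
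Jensen's inequality and $2\rho\sqrt\Delta\le\rho^2+\Delta\le J_\rho(\tilde K)$ give
$$\mathbb E_\omega J_\rho(K_\omega)\le J_\rho(\tilde K)+2\rho\sqrt{\Delta/N}\le(1+N^{-1/2})J_\rho(\tilde K).\tag{11}$$

Fix an $\omega$ for which $J_\rho(K_\omega)$ is at most its mean. Given $X$, couple it optimally with $U$ and pass $U$ through $K_\omega$. The output lies in $\mathcal C_\omega$, so Lemma III.2 yields
$$\mathbb E\min_{c\in\mathcal C_\omega}\|X-c\|^2\le J_\rho(K_\omega).$$
Now apply (10) and (11). ∎

Fix $r^2<D'<D$ and $\epsilon>0$. Let $K$ attain $I=R^\star(D')$, and let $Q$ be its output law. Since $I<\infty$, we have $K(dy|x)=e^{\imath(x,y)}Q(dy)$ for $P_\circ$-almost every $x$, and $\imath(X_\circ,Y)$ is integrable with mean $I$.

Apply Lemma III.3 to $U=X_\circ^n$, $K^{\otimes n}$ and $Q^{\otimes n}$, with
$$\rho=\sqrt n\,r,\quad a=n(I+\epsilon),\quad M=\lceil e^{n(I+2\epsilon)}\rceil,\quad N=n,\quad T=nT_0 .$$
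Squared errors and squared biases add over letters, so $J_\rho(K^{\otimes n})=nJ_r(K)\le nD'$. The law of large numbers gives $\zeta\to0$. Since the positive part is subadditive,
$$\limsup_n\eta^2/n\le\mathbb E(\|Y\|^2-T_0)^+ .$$
Choose $T_0$ so that the right side is less than $(\sqrt D-\sqrt{D'})^2$. For all large $n$, the codebook then has distortion at most $D$ on the largest class in (2). Hence $\limsup_nR_n(D)\le R^\star(D')+2\epsilon$. Letting $\epsilon\downarrow0$ and $D'\uparrow D$, Lemma III.1 gives $\limsup_nR_n(D)\le R^\star(D)$.

### C. Proof of Theorem II.1: lower bound

Fix $n$, and suppose that $\mathsf d(\mathcal C,P^{\otimes n})\le D$ for every finitely supported $P\in\mathcal B$. The distance to $\mathcal C$ is 1-Lipschitz, so $P\mapsto\mathsf d(\mathcal C,P^{\otimes n})^{1/2}$ is 1-Lipschitz in $W_2$. Finitely supported laws are dense in the open ball, whose closure is $\mathcal B$, as one sees by interpolating along a coupling with $P_\circ$. The distortion bound thus holds on all of $\mathcal B$.

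Fix $u$ with $\|u\|_2\le r$. Put $X_u=X_\circ+u(X_\circ)$ and $t=(r^2-\|u\|_2^2)^{1/2}$, and choose a unit vector $v$. Independently of $X_\circ$, let $\Xi$ take each of the values $\pm tv/\sqrt\epsilon$ with probability $\epsilon/2$ (an outlier), and equal $0$ otherwise. Then $\|X_u+\Xi-X_\circ\|_2=r$, so the law of $X_u+\Xi$ lies in $\mathcal B$.

Take $n$ independent copies, and let $A=\|X_u^n\|+\max_{c\in\mathcal C}\|c\|$. A block with exactly one outlier is at distance at least $(t/\sqrt\epsilon-A)^+$ from $\mathcal C$. Counting only the blocks with zero or one outlier gives
$$D\ge(1-\epsilon)^n\,\mathsf d(\mathcal C,P_u^{\otimes n})+(1-\epsilon)^{n-1}\,\mathbb E\big[((t-\sqrt\epsilon A)^+)^2\big].$$
As $\epsilon\downarrow0$, bounded convergence yields
$$\mathsf d(\mathcal C,P_u^{\otimes n})\le D-r^2+\|u\|_2^2.\tag{12}$$

Taking $u=0$ shows that no such codebook exists if $D<r^2$. If $D>r^2$, Shannon's converse [12, Ch. 10] applied to (12) gives
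$$\tfrac1n\log|\mathcal C|\ge R_{P_u}(D-r^2+\|u\|_2^2).$$
Maximizing over $u$ and using Lemma II.2, we obtain $R_n(D)\ge R^\star(D)$. ∎

## IV. Conclusion

For $D>r^2$, the fixed-rate limit over a Wasserstein-2 ball is obtained from the nominal RDF by adding $2r\|b_K\|_2+r^2$ to the distortion of the test channel. This holds for every center with a finite second moment, whether or not the perturbation has memory. For a nonsingular Gaussian center, the formula of [1] is the operational limit for $D\ge D_c$ and is too small for $r^2<D<D_c$. Below $r^2$, no finite rate suffices. We have not treated the boundary value $D=r^2$, the speed of convergence in $n$, or channel capacity around non-Gaussian noise.

## Appendix A. Proof of Theorem II.3

The first inequality in (6) follows from Lemma III.2, applied to an optimal coupling of $P\in\mathcal B$ with $P_\circ$. The second holds because $J_r(K)=\|X_\circ-Y\|_2^2+r^2$ when $b_K=0$.

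If $R^\star(D)=0$, all claims hold with $u=0$. Suppose $R^\star(D)>0$, which forces $\sigma_\circ>0$, and translate so that $\mathbb EX_\circ=0$. Let $u$ be the maximizer constructed in the proof of Lemma II.2, so that (9) holds.

If $\|u\|_2=r$, then $R^\star(D)=R_{P_u}(D)\le\bar R(D)$. The first inequality in (6) is then an equality, and $P_u$ attains (1).

If $\|u\|_2<r$, let $K$ attain (4). By (9),
$$\begin{aligned}D-r^2\le L(K,u)&\le\|X_\circ-Y\|_2^2+2\|u\|_2\|b_K\|_2\\&\le\|X_\circ-Y\|_2^2+2r\|b_K\|_2\le D-r^2 .\end{aligned}$$
Equality holds throughout. Hence $b_K=0$ and $\|X_\circ-Y\|_2^2=D-r^2$, so the second inequality in (6) is an equality.

It remains to show that this second case requires $D<r(r+\sigma_\circ)$. Replacing $Y$ by $\alpha Y$ cannot increase mutual information. By (9), the function $\alpha\mapsto\|X_\circ+u(X_\circ)-\alpha Y\|_2^2$ is therefore minimized at $\alpha=1$. Differentiating and using $\mathbb E[Y|X_\circ]=X_\circ$, we get
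$$\|Y\|_2^2=\sigma_\circ^2+\mathbb E\langle u(X_\circ),X_\circ\rangle .$$
Unbiasedness also gives $\|X_\circ-Y\|_2^2=\|Y\|_2^2-\sigma_\circ^2$. Consequently,
$$D-r^2=\mathbb E\langle u(X_\circ),X_\circ\rangle\le\|u\|_2\,\sigma_\circ<r\sigma_\circ .\qquad∎$$

## Appendix B. Proof of Theorem II.4

Rotate so that $\Sigma_\circ$ is diagonal. The channel $Y=0$ has $J_r=(\sigma_\circ+r)^2$, so $R^\star$ and $\bar R$ both vanish from that distortion onward.

The number $\tau_i$ in (7) is the unique positive solution of
$$1=\sigma_i/\tau+\kappa\min\{1,\theta/\tau^2\}.$$
It is continuous in $(\theta,\kappa)$ and nondecreasing in $\theta$. As $\kappa$ runs over $(0,\infty)$, it increases strictly from $\sigma_i$ to $\infty$. For any $\theta,\kappa>0$, set
$$\ell_i=\min\{\tau_i,\theta/\tau_i\},\qquad s_i=\tau_i-\sigma_i=\kappa\ell_i,\qquad w_i=\ell_i/\tau_i\in(0,1],$$
$$\Delta=\sum_i\tau_i\ell_i=\sum_i\min\{\theta,\tau_i^2\},\qquad R=\frac12\sum_i\log\frac1{w_i}=\frac12\sum_i\log^+\frac{\tau_i^2}\theta .$$
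We first record three facts about these quantities.

*A source.* For $u(x)=(s_ix_i/\sigma_i)_i$, we have $\|u\|_2=\|s\|$ and $P_u=\mathcal N(0,\operatorname{diag}(\tau_i^2))$. Reverse water-filling [12, Thm. 10.3.3] gives
$$R_{P_u}(\Delta)=R.\tag{13}$$

*A test channel.* Let $Y_i=(\tau_i-\ell_i)X_{\circ,i}/\sigma_i+Z_i$, with independent $Z_i\sim\mathcal N(0,(\tau_i-\ell_i)\ell_i)$. The bias in coordinate $i$ is $(1-\kappa)\ell_ix_i/\sigma_i$. Thus
$$I(K)=R,\qquad J_r(K)=\Delta-\|\ell\|^2+\big(r+|1-\kappa|\,\|\ell\|\big)^2.\tag{14}$$

*A bound over the ball.* Let $X\sim P\in\mathcal B$ have coordinate standard deviations $v_i$. The triangle inequality in each coordinate gives $\sum_i(v_i-\sigma_i)^2\le r^2$. After centering $X$, use the channel $\hat X_i=(1-w_i)X_i+Z_i'$, with independent $Z_i'\sim\mathcal N(0,w_i(1-w_i)v_i^2)$. Its distortion is $\sum_iw_iv_i^2$, and the Gaussian maximum entropy bound gives $I(X;\hat X)\le R$. Hence
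$$R_P\Big(\sum_iw_iv_i^2\Big)\le R.\tag{15}$$
Expanding around $v_i=\tau_i$ and using $w_i\tau_i=s_i/\kappa$, we find
$$\sum_iw_iv_i^2=\Delta+\frac1\kappa\Big(\sum_i(v_i-\sigma_i)^2-\|s\|^2\Big)-\sum_i\Big(\frac1\kappa-w_i\Big)(v_i-\tau_i)^2.\tag{16}$$
The coefficients in the last sum are positive, because $\kappa w_i=s_i/\tau_i<1$.

*Proof of (a).* For each $\theta$, there is a unique $\kappa(\theta)$ with $\|s\|=r$, and it is continuous in $\theta$. Along this curve, $\Delta\to0$ as $\theta\to0$. For $\theta\ge(\sigma_\circ+r)^2$, all $\tau_i^2\le\theta$, so $\tau_i=\sigma_i/(1-\kappa)$ and $\Delta=(\sigma_\circ+r)^2$. By the intermediate value theorem, (8) has a solution.

At any solution, (13) gives $\bar R(D)\ge R$. The right side of (16) is at most $D$, so (15) gives $\bar R(D)\le R$.

*Proof of (b).* At $\kappa=1$ we have $\tau_i^2>\theta$, so $\ell_i=s_i$ and $\theta=\tau_is_i$. At $(\theta_c,1)$ we also have $\|s\|=r$, and hence
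$$D_c=\sum_i\tau_is_i=r^2+\sum_i\sigma_is_i>r^2.\tag{17}$$

Now let $D_c\le D\le(\sigma_\circ+r)^2$, and solve (8). If $\kappa>1$, monotonicity of $\tau_i$ forces $\theta<\theta_c$, which gives the contradiction $D\le d\theta<D_c$. Thus $\kappa\le1$. Since $r=\kappa\|\ell\|$, (14) gives $J_r(K)=\Delta=D$. So $R^\star(D)\le R=\bar R(D)$, and (6) gives equality.

*Proof of (c).* Set $\kappa=1$. The sum $\sum_i\sigma_is_i$ increases strictly and continuously from $0$ with $\theta$. By (17), it equals $D-r^2$ at a unique $\theta<\theta_c$. At that point $\|s\|<r$ and $\Delta=D-r^2+\|s\|^2$.

Lemma II.2 and (13) give $R^\star(D)\ge R$, while (14) gives $J_r(K)=D$. Therefore
$$R^\star(D)=R=\frac12\sum_i\log\frac{\tau_i}{s_i}>0,$$
which is the stated formula.

For strictness, note that (16) now reads
$$\sum_iw_iv_i^2=D-\Big(r^2-\sum_i(v_i-\sigma_i)^2\Big)-\sum_i(1-w_i)(v_i-\tau_i)^2 .$$
On the compact set $\sum_i(v_i-\sigma_i)^2\le r^2$, both subtracted terms are nonnegative. They cannot vanish together, because $\|s\|<r$. So the maximum $D'$ of the left side is less than $D$, and (15) gives $\bar R(D')\le R$. The function $\bar R$ is convex, being a supremum of convex functions, and it vanishes for large arguments. Hence $\bar R(D)\le\lambda\bar R(D')$ for some $\lambda<1$, and $\bar R(D)<R$. ∎

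## Appendix C. Proofs of the corollaries

*Proof of Corollary II.5.* (a) The lower bound is (5) with $u=0$. For the upper bound we use the additive-noise comparison familiar from [13]. Let $\hat X$ attain $R_{P_\circ}(D-r^2)$, and let $Z\sim\mathcal N(0,\frac{D-r^2}dI_d)$ be independent of $(X_\circ,\hat X)$. The channel $Y=X_\circ+Z$ is feasible in (4), and
$$I(X_\circ;Y)\le I(X_\circ;\hat X)+h(X_\circ-\hat X+Z)-h(Z)\le R_{P_\circ}(D-r^2)+\tfrac d2\log2,$$
where $h$ is differential entropy.

(b) Center $P_\circ$, and note that $0<\delta<1$. The inequality follows from (5) with $u(x)=sx/\sigma_\circ$, by scaling.

In each of the listed cases, a compact group of orthogonal maps preserves $P_\circ$ and acts transitively on its support. Moreover, the stabilizer of a support point $x$ fixes only the multiples of $x$. Start from a channel attaining $R_{P_\circ}(\delta\sigma_\circ^2)$ and make three changes, none of which increases mutual information.

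1. Average the channel over the group. The distortion is unchanged and the conditional mean becomes equivariant. Hence $\mathbb E[Y|X_\circ]=aX_\circ$ for a scalar $a$.
2. Rescale $Y$ by least squares. For the new value of $a$, we have $\|Y\|_2^2=a\sigma_\circ^2$ and distortion $(1-a)\sigma_\circ^2$. Thus $a\ge1-\delta$.
3. Keep $Y$ with probability $(1-\delta)/a$ and replace it by $0$ otherwise, independently. The identities in step 2 now hold with $a=1-\delta$.

Finally, multiply $Y$ by $(\sigma_\circ+s)/\sigma_\circ$. By (3),
$$J_r=(\sigma_\circ+s)^2\delta(1-\delta)+\big(r+|(\sigma_\circ+s)\delta-s|\big)^2 .$$
If $s=r$, then $(\sigma_\circ+r)\delta\ge r$ and $J_r=(\sigma_\circ+r)^2\delta=D$. If $s<r$, then $(\sigma_\circ+s)\delta=s$ and $J_r=s\sigma_\circ+r^2=D$. The channel is feasible in both cases, which proves equality. ∎

*Proof of Corollary II.6.* The converse of Theorem II.1, at blocklength one in dimension $nd$, gives
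$$R_n(D)\ge\tfrac1nR^\star_{P_\circ^{(n)}}(nD,\sqrt n\,r).$$

For achievability, fix $k$ and $D'\in(r^2,D)$, and apply Section III-B to successive $k$-blocks. Independence of the nominal letters was used there only for the law of large numbers. The $k$-blocks and their outputs under a memoryless test channel form a stationary ergodic process, so the ergodic theorem can be used instead. For lengths divisible by $k$, this gives codes of distortion $D'$ and asymptotic rate at most $\frac1kR^\star_{P_\circ^{(k)}}(kD',\sqrt k\,r)$.

For general $n$, put $n'=k\lceil n/k\rceil$. Any source in $\mathcal F_n$ extends to one in $\mathcal F_{n'}$: couple it optimally to the nominal process and append the next $n'-n$ nominal letters. Truncating the length-$n'$ codewords therefore gives distortion at most $n'D'/n$, which is at most $D$ for large $n$. Let $D'\uparrow D$ and take the infimum over $k$. ∎
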